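# How Much Can Scheduling Accelerate Normalized SGD? Tight Bounds for the Noisy Rayleigh Quotient SDE

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work introduced the Noisy Rayleigh Quotient (NRQ) as a model of SGD with normalization and weight decay (WD), and found that the angular update (AU) trades convergence rate against limiting risk. It left open how far a schedule can improve this trade-off. We answer the question in the same setting: the stochastic differential equation (SDE) of NRQ, with isotropic noise of level $\sigma$ and eigenvalues $a_1<a_2\le\dots\le a_p$. Let $K(s)=\sum_{i\ge2}e^{-2(a_i-a_1)s}$. From a uniformly random direction, the least time in which a deterministic schedule of learning rate (LR) and WD reaches risk $\varepsilon\le1/500$ is, up to universal constants,

$$\sigma^2\Big[\frac1\varepsilon\Big(\int_0^\infty\!\sqrt K\Big)^2+K^{-1}(\varepsilon)\int_0^\infty\! K\Big].$$

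The first term is the optimal time of the unnormalized quadratic model. We further show: 1) at fixed $\varepsilon$, the second term can exceed the first by a factor of order $\sqrt p$, and no more; 2) on a spectrum where this happens, another algorithm using the same noisy gradients beats every such schedule by a factor of order at least $\sqrt p/\log p$; and 3) with a constant LR, the optimal time is also determined up to universal constants, both for constant WD and for arbitrary nonnegative WD schedules.

## 1 Introduction

Normalization makes a loss scale-invariant. Under SGD with WD, the weight norm then adjusts until the AU, the angle moved per step, reaches the equilibrium value $\sqrt{2\lambda\eta}$ (Van Laarhoven, 2017; Li et al., 2020; Wan et al., 2021). This mechanism is called Spherical Motion Dynamics (SMD).

The paper *How Normalization and Weight Decay Can Affect SGD? Insights from a Simple Normalized Model*, which we call the NRQ paper, studies how SMD acts on the risk. For constant hyperparameters, it finds that the convergence rate and the limiting risk are both roughly proportional to AU. It offers this as a reason for LR decay, and compares it with the trade-off in the Noisy Quadratic Model (NQM) of Zhang et al. (2019). Its bounds involve the two extreme eigengaps, and its upper bound contains a tail probability of the process itself. They do not determine the best achievable training time.

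For quadratic losses, optimal schedules can be derived from an explicit formula for the risk. For eigenvector problems, there are guarantees for particular schedules (Jain et al., 2016; Allen-Zhu & Li, 2017) and lower bounds for constant steps (Ben Arous et al., 2021). To our knowledge, no lower bound was known that covers all schedules and is tight on every spectrum. Appendix A gives a fuller review.

The main difficulty is that a schedule may use arbitrarily large or rapidly oscillating AU. The iterate then need not stay near the optimum, so linearization is unavailable. Concentration is unavailable too, because a few coordinates may dominate the risk. We use instead an entropy estimate that holds in every dimension.

All our results on schedules concern the SDE with isotropic noise, a simple smallest eigenvalue, a uniform initial direction, and schedules fixed in advance. Our contributions are:

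- We determine the optimal time to reach risk $\varepsilon\le1/500$, up to universal constants, for every spectrum and dimension. A non-increasing AU attains it. We also give an exact criterion for when NQM predicts this time correctly as $\varepsilon\to0$.

- We determine the optimal time when only WD may vary, and when neither LR nor WD may vary. Tuning the initial norm gains only a constant factor over starting in equilibrium. At high accuracy, so does scheduling WD.

- We exhibit a spectrum on which, for fixed $\varepsilon$, every schedule needs time of order $\sigma^2p^{3/2}$. NQM needs order $\sigma^2p$, and another algorithm with NRQ gradients needs $O(\sigma^2p\log p)$.

## 2 Noisy Rayleigh Quotient under Schedules

### 2.1 Problem set up

The objective is $\mathcal L(X)=X^TAX/(2X^TX)$ on $\mathbb R^p\setminus\{0\}$, with $p\ge2$. Write $\tilde X=X/\|X\|$ and $P=I-\tilde X\tilde X^T$. We keep the two assumptions of the NRQ paper.

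**Assumption 1.** $A=\mathrm{diag}(a_1,\dots,a_p)$ with $a_1<a_2\le\dots\le a_p$.

**Assumption 2.** The gradient noise at unit norm has covariance $\sigma^2P$, where $\sigma>0$.

With LR $\eta_t$ and WD factor $\lambda_t$, NRQ evolves by

$$dX_t=-\eta_t\Big(\frac{P_tA\tilde X_t}{\|X_t\|}+\lambda_tX_t\Big)dt+\frac{\eta_t\sigma P_t}{\|X_t\|}dB_t.\tag{1}$$

The direction $\tilde X_0$ is uniform on the sphere, as under Gaussian initialization. The risk is $r_t=1-\mathbb E(\tilde X_t^{(1)})^2$.

**Definition 1** (Optimal times). A *schedule* consists of a deterministic squared norm $M_0=\|X_0\|^2>0$ and deterministic bounded measurable functions $\eta_t,\lambda_t$ on $[0,T]$, with $\inf\eta_t>0$ and $\lambda_t\ge0$. We define:

- $T_{\rm all}(\varepsilon)$, the infimum of $T$ over all schedules with $r_T\le\varepsilon$;
- $T_{\rm wd}(\varepsilon)$, the same infimum over schedules with constant LR;
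- $T_{\rm const}(\varepsilon)$, the same infimum over schedules with constant LR and constant WD.

Schedules may depend on $A$, $\sigma$ and $\varepsilon$. The initial norm is free in all three classes. The last class is the one analyzed in the NRQ paper.

### 2.2 Reduction to a single control

The squared norm $M_t=\|X_t\|^2$ is deterministic, and the AU is $\Delta_t=\sigma\sqrt{p-1}\,\eta_t/M_t$. Define a rescaled AU $\theta$ and an intrinsic time $s\in[0,S]$ by

$$\theta=\frac{\sigma\Delta_t}{\sqrt{p-1}},\qquad ds=\frac{\eta_t}{M_t}dt.$$

The training time is then

$$T=\sigma^2J,\qquad J\triangleq\int_0^S\frac{ds}{\theta(s)}.\tag{2}$$

Let $h_i=a_i-a_1$ and $H=A-a_1I$.

**Lemma 1.** *In intrinsic time, $\tilde X$ has the law of $Y/\|Y\|$, where*

$$dY=-HY\,ds+\sqrt{\theta(s)}\,\|Y\|\,dB,\qquad Y(0)\sim\mathcal N(0,I).\tag{3}$$

*Every measurable $\theta$ bounded away from $0$ and $\infty$ is realized by a schedule. If the LR is constant, then $w=1/\theta$ satisfies*

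$$\frac{dw}{ds}=(p-1)-2\sigma^2\eta\lambda w^2.\tag{4}$$

*Every positive Lipschitz $w$ with $w'\le p-1$ is realized with a constant LR.*

The proof is in Appendix B.1. Equation (4) is the restriction that SMD places on a constant LR: WD can raise the AU as fast as desired, but can lower it only at a bounded speed.

### 2.3 Characteristics of the spectrum

The results depend on $A$ through

$$K(s)=\sum_{i\ge2}e^{-2h_is},\qquad Q=\Big(\int_0^\infty\!\sqrt K\Big)^2,\qquad\kappa=\int_0^\infty\!K=\sum_{i\ge2}\frac1{2h_i}.$$

For $0<\varepsilon\le1$, let $\ell(\varepsilon)$ be the solution of $K(\ell)=\varepsilon$.

**Lemma 2.** *Let $0<\varepsilon\le1/4$ and $\ell=\ell(\varepsilon)$.*

*(a) $K(s+u)\le e^{-2h_2u}K(s)$ for $s,u\ge0$. Also $Q\ge h_2^{-2}$ and $e^{-2h_2\ell}\le\varepsilon$.*

*(b) $\ell(\varepsilon^m)\le m\ell$ for $m\ge1$.*

*(c) $(1-\sqrt\varepsilon)^2Q\le\big(\int_0^\ell\sqrt K\big)^2\le\kappa\ell$.*

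*(d) $\ell^2/\sqrt\varepsilon\le\kappa\ell+4Q\log^2(1/\varepsilon)/\sqrt\varepsilon$.*

The proof is in Appendix B.2.

*Remark* 1. The NQM with the same curvatures is $dY_i=-h_iY_i\,ds+\sqrt\theta\,dB_i$ for $i\ge2$, with risk $\mathbb E\sum_{i\ge2}Y_i^2$ and cost (2). Its risk is a bias that vanishes as $S\to\infty$, plus the variance $\int_0^S\theta(s)K(S-s)\,ds$. By Cauchy–Schwarz, the variance times $J$ is at least $(\int_0^S\sqrt K)^2$, with equality for $\theta(s)\propto K(S-s)^{-1/2}$. Hence its optimal time, in the worst case over starting points, is

$$T_{\rm NQM}(\varepsilon)=\sigma^2Q/\varepsilon.$$

This calculation is standard (see Appendix A).

## 3 Analytical Results on the Optimal Training Time

Assumptions 1 and 2 hold throughout. The symbols $\asymp$ and $\lesssim$ hide universal constants, independent of $p$, $A$, $\sigma$ and $\varepsilon$.

**Theorem 1** (All schedules). *For $0<\varepsilon\le1/500$,*

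$$T_{\rm all}(\varepsilon)\asymp\sigma^2\Big(\frac Q\varepsilon+\kappa\,\ell(\varepsilon)\Big).\tag{5}$$

*Moreover, for every $\zeta\in(0,1)$ there are $\varepsilon_\zeta,C_\zeta>0$, depending only on $\zeta$, such that for $\varepsilon\le\varepsilon_\zeta$,*

$$(1-\zeta)\frac Q\varepsilon+\frac{\kappa\,\ell(\varepsilon)}{100}\ \le\ \frac{T_{\rm all}(\varepsilon)}{\sigma^2}\ \le\ (1+\zeta)\frac Q\varepsilon+C_\zeta\,\kappa\,\ell(\varepsilon).\tag{6}$$

*Both upper bounds are achieved by schedules with non-increasing AU.*

The lower bounds are proved in Appendix C and the upper bounds in Appendix D.

The second term has a simple interpretation. In (3) the noise is proportional to $\|Y\|$, so noise stored in the wrong coordinates produces more noise. The gain of this loop is $\theta\kappa$, which suggests that a useful $\theta$ is at most about $1/\kappa$. Forgetting the initialization takes intrinsic time about $\ell(\varepsilon)$, so by (2) it costs $\sigma^2\kappa\ell(\varepsilon)$. Theorem 1 shows that no warm-up, restart or burst of large AU avoids this cost.

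The schedule that achieves the bound is explicit. It has $S=10\,\ell(\varepsilon)$ and

$$\frac1{\theta(s)}=\frac1{\theta_0}+c\,\frac{\sqrt{Q\,K(S-s)}}\varepsilon,$$

where $c$ is a constant and $\theta_0$ is a cap given in (9). (If $\varepsilon$ exceeds a universal threshold, we use the schedule for that threshold.) In particular, an increasing AU, which drives the "escape" behavior in the NRQ paper, can save at most a constant factor.

*Remark* 2. If the noise level also follows a deterministic schedule $\sigma_t$, then $J=\int\sigma_t^{-2}dt$, which is proportional to the number of samples used. Theorem 1 therefore covers batch-size schedules when cost is counted in samples. It also covers rescaling the weights at fixed times, which only changes $\theta$.

### 3.1 Constant learning rate

**Theorem 2.** *For $0<\varepsilon\le1/500$ and $\ell=\ell(\varepsilon)$,*

$$T_{\rm const}(\varepsilon)\asymp\frac{\sigma^2\kappa\ell}\varepsilon,\qquad T_{\rm wd}(\varepsilon)\asymp\sigma^2\Big(\frac Q\varepsilon+\kappa\ell+\frac\kappa\varepsilon\min\Big\{\ell,\frac\kappa{p\varepsilon}\Big\}\Big).$$

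*The order of $T_{\rm const}$ is achieved by starting in the equilibrium state of SMD.*

The proof is in Appendix E. The first formula is the sharp form of the trade-off in the NRQ paper, with no condition on tail probabilities. Together with Theorem 1, it gives the largest possible benefit of scheduling:

$$\frac{T_{\rm const}}{T_{\rm all}}\asymp\min\Big\{\frac1\varepsilon,\frac{\kappa\ell}Q\Big\}.$$

The second formula shows when WD can replace LR decay. If $\varepsilon^2\ell\ge\kappa/p$, then $T_{\rm wd}\asymp T_{\rm all}$, so scheduling WD is enough. If $\varepsilon\ell\le\kappa/p$, then $T_{\rm wd}\asymp T_{\rm const}$, so it gains only a constant factor. For fixed $A$, the second case applies to all small $\varepsilon$, and $T_{\rm wd}/T_{\rm all}\to\infty$ as $\varepsilon\to0$. In this precise sense the LR must vary.

### 3.2 Beyond the quadratic model

**Corollary 1** (When NQM predicts NRQ). *Along any sequence of problems with $\varepsilon\to0$, where $p$, $A$ and $\sigma$ may vary,*

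$$T_{\rm all}/T_{\rm NQM}\to1\quad\Longleftrightarrow\quad\varepsilon\,\kappa\,\ell(\varepsilon)/Q\to0.$$

*For every $p\ge2$ and $\varepsilon\le1/500$,*

$$\sup_A\frac{T_{\rm all}(\varepsilon)}{T_{\rm NQM}(\varepsilon)}\asymp1+\sqrt p\,\varepsilon\log\frac1\varepsilon.$$

*This order is attained by $A_\star=\mathrm{diag}(0,p^{-1/2},1,\dots,1)$.*

The proof is in Appendix F.1. For $A_\star$, the many steep directions limit the AU, while the single shallow direction sets the length of training.

This cost is not imposed by the information in the gradients. Averaging the NRQ gradient at a unit vector $x$ for time $t$ returns $P_xAx+\sigma t^{-1/2}P_x\xi$, where $P_x=I-xx^T$ and $\xi$ is a fresh standard Gaussian vector. Call this a *query of duration $t$*.

**Theorem 3** (Every schedule is suboptimal). *Fix $\varepsilon\le1/500$. On $A_\star$, every schedule with $r_T\le\varepsilon$ has $T\gtrsim\sigma^2p^{3/2}\log(1/\varepsilon)$. On the other hand, for all sufficiently large $p$ there is an algorithm whose queries have total duration at most $C_\varepsilon\sigma^2p\log p$, with the following guarantee. For every unknown orthogonal conjugate of $A_\star$, the angle between its output and the bottom eigenvector has expected squared sine at most $\varepsilon$.*

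The proof is in Appendix F.2.

## 4 Examples

The table gives orders of magnitude for $\sigma=1$. The first row is the two-level spectrum of Theorem 2 in the NRQ paper. The second has the spacing of a semicircle edge.

| Gaps $h_i$, $i\ge2$ | $Q$ | $\kappa$ | $\ell(\varepsilon)$ | $T_{\rm all}$ | $T_{\rm const}$ |
|---|---|---|---|---|---|
| $1$ | $p$ | $p$ | $\log\frac p\varepsilon$ | $\frac p\varepsilon+p\log\frac p\varepsilon$ | $\frac p\varepsilon\log\frac p\varepsilon$ |
| $(\frac{i-1}p)^{2/3}$ | $p^{4/3}$ | $p$ | $p^{2/3}\log\frac1\varepsilon$ | $\frac{p^{4/3}}\varepsilon+p^{5/3}\log\frac1\varepsilon$ | $\frac{p^{5/3}}\varepsilon\log\frac1\varepsilon$ |
| those of $A_\star$ | $p$ | $p$ | $\sqrt p\log\frac1\varepsilon$ | $\frac p\varepsilon+p^{3/2}\log\frac1\varepsilon$ | $\frac{p^{3/2}}\varepsilon\log\frac1\varepsilon$ |

For the second row, comparison with an integral gives $K(s)\lesssim ps^{-3/2}$, and Lemma 2(a) handles $s\ge1/h_2$. In all three rows, the term absent from NQM dominates when $\varepsilon$ is fixed and $p$ is large.

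## 5 Conclusion

For the NRQ SDE with isotropic noise, we have determined up to universal constants how far deterministic schedules can improve the trade-off between convergence rate and limiting risk. The optimal time is that of the quadratic model plus a term caused by the feedback of noise through normalization. We make no claim about discrete SGD with large steps, anisotropic noise, or schedules that react to the realized gradients.

## A Related Work

**Schedules.** For least squares, Ge et al. (2019) separate polynomial decay from step decay, and Pan et al. (2022) adapt the schedule to the spectrum. Li et al. (2026) and Bordelon & Mori (2026) optimize schedules in linear models with power-law spectra. The term $Q/\varepsilon$ and the shape of our decay phase come from this line of reasoning. For nonconvex problems, d'Ascoli et al. (2022) study schedules in spherical spin models by methods of statistical physics, and identify a search phase followed by a convergence phase. Ozgul et al. (2026) separate decaying from fixed LR. Theorem 1 differs from these in giving a lower bound over all schedules, for each instance of a nonconvex family, in finite dimension.

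**Eigenvector problems.** NRQ is a diffusion version of Oja's rule, and Li et al. (2017) study related diffusion limits. The guarantees of Jain et al. (2016) and Allen-Zhu & Li (2017) hold in discrete time for general data. Their gap-dependent leading terms use one variance parameter and the smallest gap, which correspond here to $\sigma^2p/(h_2^2\varepsilon)$. Since $Q\le(p-1)/h_2^2$, our first term is never larger, and on $A_\star$ it is smaller by a factor of order $p$. A logarithmic cost of random initialization appears for constant-step SGD in Ben Arous et al. (2021), and for adaptive matrix-vector queries in Simchowitz et al. (2018). Gheissari et al. (2026) study spiked models at constant temperature. Our term $\kappa\ell$ gives the cost of initialization for every spectrum, and shows that it can exceed the local cost by a power of $p$.

**Techniques.** Volterra equations are standard for spherical dynamics (Cugliandolo & Dean, 1995) and for SGD (Paquette et al., 2021). Size-biasing under an $L\log L$ bound is familiar from branching processes (Lyons et al., 1995). Our treatment of oscillating schedules by Jensen's inequality is similar in spirit to Clairambault et al. (2007). The upper bound follows Jain et al. (2016) in viewing the whole run as one random matrix applied to a Gaussian vector. It adds the second exterior power, a classical tool for random matrix products (Bougerol & Lacroix, 1985). The first stage of the algorithm in Theorem 3 is the noisy power method (Hardt & Price, 2014).

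## B Proofs for Section 2

In the appendices, $r$ denotes the final risk, $Y_\perp=(Y_2,\dots,Y_p)$, and $(f*g)(s)=\int_0^sf(s-u)g(u)\,du$.

### B.1 Proof of Lemma 1

Let $\gamma_t=\eta_t/M_t=\theta/\sigma^2$. Itô's formula applied to (1) gives

$$\dot M=-2\lambda\eta M+(p-1)\sigma^2\eta^2/M.\tag{7}$$

It also shows that $\tilde X$ has generator $\frac12\gamma^2\sigma^2\nabla^2_{\mathcal S}-\gamma PAx\cdot\nabla$, where $\nabla^2_{\mathcal S}$ is the spherical Laplacian. In intrinsic time this becomes $\frac\theta2\nabla^2_{\mathcal S}-PAx\cdot\nabla$. The generator of (3) acts in the same way on functions homogeneous of degree zero. Equation (3) has Lipschitz coefficients, so its solution is unique, has all moments, and never meets the solution $0$.

To realize a given $\theta$, define $t(s)$ by (2), fix any $\lambda\ge0$, and set $\eta=\gamma M$. Then (7) is a logistic equation with a positive global solution.

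For constant $\eta$ we have $w=M/(\sigma^2\eta)$, and (7) becomes (4). Solving (4) for $\lambda$ gives the last claim. ∎

### B.2 Proof of Lemma 2

Part (a) follows from $h_i\ge h_2$ and $K(s)\ge e^{-2h_2s}$. Part (b) follows from $K(ms)\le K(s)^m$.

For (c), part (a) gives $\int_\ell^\infty\sqrt K\le\sqrt\varepsilon/h_2\le\sqrt{\varepsilon Q}$. The upper bound is Cauchy–Schwarz.

For (d), we may assume $\ell>\kappa\sqrt\varepsilon$. Since $K$ decreases, $K(\ell/2)\le2\kappa/\ell$. Hence

$$\varepsilon\le e^{-h_2\ell}K(\ell/2)\le2\varepsilon^{-1/2}e^{-h_2\ell}.$$

Thus $h_2\ell\le2\log(1/\varepsilon)$, and $\ell^2\le4Q\log^2(1/\varepsilon)$. ∎

## C Lower Bounds of Theorem 1

We measure time backward from the end of training. Put $\vartheta(v)=\theta(S-v)$, and let $\mu$ solve the linear Volterra equation

$$\mu=\vartheta\cdot\big(K+(1+K)*\mu\big)\quad\text{on }[0,S],\qquad N(v)\triangleq\int_0^v\mu.\tag{8}$$

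The solution is bounded above and bounded away from zero. We first show that a small risk forces $N$ to be small, and then that a small $N$ is expensive.

### C.1 From second moments to the risk

**Lemma 3.** *Let $0<\delta\le\beta\le1/4$. Suppose that $S\le\ell(\beta)$, or that $S>\ell(\beta)$ and $N(\ell(\beta))\ge\delta$. Then*

$$r\ge e^{-4}\frac{\delta}{2+\delta}.$$

*If $\beta=\sqrt\delta$, then also $r\ge(1-o(1))\delta$ as $\delta\to0$, uniformly in $p$, $A$ and the schedule.*

*Proof.* **Step 1: a martingale.** Define $g_1=N$ and, for $i\ge2$,

$$g_i(v)=e^{-2h_iv}+\int_0^ve^{-2h_i(v-u)}\mu(u)\,du.$$

By (8), $\mu=\vartheta\sum_jg_j$. Hence $g_i'=-2h_ig_i+\vartheta\sum_jg_j$ for all $i$. Itô's formula shows that

$$R_s=\sum_ig_i(S-s)Y_i(s)^2$$

is a martingale, with $R_S=\|Y_\perp(S)\|^2$ and

$$d\langle R\rangle\le4\theta\|Y\|^2\big(\max_ig_i\big)R\,ds.$$

**Step 2: the starting time.** There are two cases.

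- *Case 1:* $N(v_0)=\delta$ for some $v_0\le\min\{S,\ell(\beta)\}$. Put $s_0=S-v_0$, and condition everything on an arbitrary nonzero value of $Y(s_0)$. It suffices to bound the conditional risk.
- *Case 2:* otherwise $S\le\ell(\beta)$ and $N(S)<\delta$. Put $v_0=S$ and $s_0=0$, and do not condition.

In both cases, for $v\le v_0$,

$$K(v)\ge\beta,\qquad\max_ig_i(v)\le K(v)+\delta\le2K(v).$$

Let $m=\mathbb ER_S=\mathbb ER_{s_0}$. Let $\nu$ be the measure $\theta\,\mathbb E\|Y\|^2ds$ on $[s_0,S]$, with an additional unit atom at $0$ in Case 2. Variation of constants in (3) and the Itô isometry give

$$m\ge\int K(S-s)\,\nu(ds),\qquad\mathrm{Var}\,Y_1(S)=\nu([s_0,S])\le m/\beta.$$

Moreover $(\mathbb EY_1(S))^2\le m/\delta$. In Case 1 this holds because $Y_1$ is a martingale and $m\ge\delta Y_1(s_0)^2$. In Case 2 the mean is zero. Therefore

$$\mathbb E\|Y(S)\|^2\le m(1+2/\delta).$$

**Step 3: the entropy bound.** Apply Itô's formula to $(R+a)\log(R+a)$ and let $a\downarrow0$. This gives

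$$\mathbb E[R_S\log R_S]-\mathbb E[R_{s_0}\log R_{s_0}]\le4\int_{s_0}^SK(S-s)\,\theta\,\mathbb E\|Y\|^2ds.$$

In Case 1, $R_{s_0}=m$. In Case 2, $\log x\le x-1$ gives

$$\mathbb E\Big[R_0\log\frac{R_0}m\Big]\le\frac{\mathrm{Var}\,R_0}m=\frac{2\sum_ig_i(S)^2}{\sum_ig_i(S)}\le4K(S).$$

So in both cases $\mathbb E[R_S\log(R_S/m)]\le4\int K(S-s)\,\nu(ds)\le4m$. In other words, the probability measure $d\hat{\mathbb P}=(R_S/m)\,d\mathbb P$ has relative entropy at most $4$ with respect to $\mathbb P$.

**Step 4: conclusion.** By Jensen's inequality,

$$\mathbb E\sqrt{R_S/m}=\hat{\mathbb E}(R_S/m)^{-1/2}\ge e^{-2}.$$

By Cauchy–Schwarz,

$$r=\mathbb E\frac{R_S}{\|Y(S)\|^2}\ge\frac{(\mathbb E\sqrt{R_S})^2}{\mathbb E\|Y(S)\|^2}\ge\frac{e^{-4}\delta}{2+\delta}.$$

Now let $\beta=\sqrt\delta$. The vector $Y(S)-(\mathbb EY_1(S))e_1$ has second moment at most $2m/\beta$. Let $\mathcal E$ be the event that its norm exceeds $\delta^{1/8}\sqrt{m/\delta}$. Then $\mathbb P(\mathcal E)\le2\delta^{1/4}$.

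Relative entropy does not increase when we retain only the indicator of $\mathcal E$. Hence $\hat{\mathbb P}(\mathcal E)\log(1/\mathbb P(\mathcal E))\le4+\log2$, so $\hat{\mathbb P}(\mathcal E)\to0$ uniformly. Outside $\mathcal E$ we have $\|Y(S)\|^2\le(1+\delta^{1/8})^2m/\delta$. Thus

$$r=m\,\hat{\mathbb E}\|Y(S)\|^{-2}\ge\frac{\delta\,(1-\hat{\mathbb P}(\mathcal E))}{(1+\delta^{1/8})^2}.\qquad∎$$

### C.2 The cost of keeping the noise small

**Lemma 4.** *Let $0<\delta\le\beta\le1/4$ and $\ell=\ell(\beta)$. If $S>\ell$ and $N(\ell)<\delta$, then*

$$(1+\beta)J\ge(1-\sqrt\beta)^2\frac Q\delta+\frac{\kappa\ell}{24}.$$

*Proof.* By (8), $J\ge J_1+J_2$, where

$$J_1=\int_0^\ell\frac K\mu,\qquad J_2=\int_0^\ell\frac{K*\mu}\mu=\int_0^\ell K(u)\int_u^\ell\frac{\mu(v-u)}{\mu(v)}\,dv\,du.$$

Cauchy–Schwarz and Lemma 2(c) give $J_1\ge(1-\sqrt\beta)^2Q/\delta$.

To bound $J_2$, we first limit the oscillation of $\log\mu$. Put $j=J/\ell^2$ and $L=\log(1+j)$. Since $J\ge\beta\int_0^\ell1/\mu\ge\ell^2$, we have $j\ge1$.

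Let $f=\log(\ell\mu/\beta)$. The averages of $e^f$ and $e^{-f}$ over $[0,\ell]$ are at most $1$ and $j$ respectively. By Jensen's inequality,

$$\int_0^\ell|f|\le\ell L.$$

Fix $0<u\le\ell/4$. For $a\in[\ell/4,\ell/2]$,

$$\int_a^{a+\ell/2}\big(f(v-u)-f(v)\big)dv=\int_{a-u}^af-\int_{a+\ell/2-u}^{a+\ell/2}f.$$

The two intervals on the right lie in $[0,\ell/2]$ and $[\ell/2,\ell]$ respectively. Averaged over $a$, the right side is therefore at least $-(4u/\ell)\int_0^\ell|f|\ge-4uL$. Choose an $a$ for which it is at least $-4uL$. Jensen's inequality on $[a,a+\ell/2]$ gives

$$\int_u^\ell\frac{\mu(v-u)}{\mu(v)}\,dv\ge\frac\ell2e^{-8uL/\ell}.$$

Write $x_i=2h_i\ell$. Integrating against $K(u)$ over $[0,\ell/4]$, and using $e^{-2L}\le1/4$, we obtain

$$J_2\ge\frac{3\ell^2}8\sum_{i\ge2}\frac1{x_i+8L}.$$

It remains to compare this sum with $\kappa/\ell=\sum_{i\ge2}1/x_i$.

- Indices with $x_i\ge L$ satisfy $1/x_i\le9/(x_i+8L)$. They contribute at most $24J_2/\ell^2$.
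- Since $\sum_{i\ge2}e^{-x_i}=\beta$, at most $\beta e^L\le2\beta j$ indices have $x_i<L$. Each has $x_i\ge\log4>1$, so they contribute at most $2\beta j$.

Hence $\kappa\ell\le24J_2+2\beta J$. Combining this with $J\ge J_1+J_2$ proves the lemma. ∎

### C.3 Conclusion

Suppose $r\le\varepsilon\le1/500$, and take $\delta=\beta=125\varepsilon\le1/4$. Since $\frac94e^4<125$, the conclusion of Lemma 3 fails. Its hypothesis therefore fails too, so Lemma 4 applies. As $\delta^5\le\varepsilon$, Lemma 2(b) gives $\ell(\delta)\ge\ell(\varepsilon)/5$. We obtain

$$J\ge\frac1{625}\Big(\frac Q\varepsilon+\kappa\ell(\varepsilon)\Big).$$

For (6), take $\delta=(1+\zeta/2)\varepsilon$ and $\beta=\sqrt\delta$. When $\varepsilon$ is small in terms of $\zeta$, the second conclusion of Lemma 3 fails, so Lemma 4 applies again. Also $\beta^3\le\varepsilon$, so $\ell(\beta)\ge\ell(\varepsilon)/3$. Since $\beta\to0$ as $\varepsilon\to0$, the lower bound in (6) follows. ∎

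## D Upper Bounds of Theorem 1

### D.1 The risk under a capped AU

**Lemma 5.** *For every $\zeta\in(0,1)$ there are $\alpha,\varepsilon_0>0$, depending only on $\zeta$, with the following property. If $\varepsilon\le\varepsilon_0$, $S=10\,\ell(\varepsilon)$ and*

$$\theta(s)\le\theta_0\triangleq\alpha\min\{1/\kappa,\ \sqrt\varepsilon/S\}\quad\text{on }[0,S],\tag{9}$$

*then*

$$r\le(1+\zeta)\int_0^S\theta(s)K(S-s)\,ds+\zeta\varepsilon.$$

*Proof.* Assume $\alpha\le1/24$ and $\varepsilon\le1/4$, and write $\ell=\ell(\varepsilon)$. Let $W$ be a $p\times p$ matrix of independent Brownian motions, and solve

$$dG=-HG\,ds+\sqrt\theta\,dW\,G,\qquad G(0)=I.$$

For an independent $\xi\sim\mathcal N(0,I)$, the process $Y=G\xi$ has the law of (3), because $dW\,Y$ has covariance $\|Y\|^2I\,ds$. Given $G$, the vector $Y(s)$ is centered Gaussian with covariance $\Gamma=GG^T$.

**Step 1: second moments.** Let $\tilde K(s)=K(s/2)$, so that $K\le\tilde K$ and $\int_0^\infty\tilde K=2\kappa$. For $i,j\ge2$,

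$$\int_0^se^{-2h_iu-h_j(s-u)}du\le\begin{cases}e^{-h_js}/h_i,&h_j\le h_i,\\2e^{-h_is}/h_j,&h_j>h_i.\end{cases}$$

For the second case, factor out $e^{-h_is}$ and use $\max\{h_i,h_j-h_i\}\ge h_j/2$. Summing over $i,j$ gives $K*\tilde K\le6\kappa\tilde K$.

The function $z=\mathbb E\,\mathrm{tr}\,\Gamma$ solves $z=1+K+(1+K)*(\theta z)$. Substituting $2+2\tilde K$ for $z$ on the right gives at most $1+8\alpha+(1+12\alpha)\tilde K$. Comparison for Volterra equations with nonnegative kernels therefore yields

$$z\le1+8\alpha+2\tilde K.$$

In particular $z(2\ell)\le2$. By Lemma 2(b), $\tilde K(S)\le\varepsilon^5$. Hence

$$\mathbb E\sum_{i\ge2}\Gamma_{ii}(S)=K(S)+(K*\theta z)(S)\le(1+8\alpha)\int_0^S\theta(s)K(S-s)\,ds+2\varepsilon^5.\tag{10}$$

**Step 2: $\Gamma_{11}$ is rarely small.** Let $Z=Ge_1$, so that $\Gamma_{11}\ge Z_1^2$. For some Brownian motion $B$,

$$Z(s)-e_1=\int_0^se^{-H(s-u)}\sqrt{\theta(u)}\,\|Z(u)\|\,dB(u).$$

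We use the inequality $\|\int\Phi\,dB\|_{L^4}^2\le3\int\|\Phi\|_{L^4}^2du$, where matrices carry the Frobenius norm (Zakai, 1967). It follows from Itô's formula for the fourth power of the norm.

The finite number $n=\sup_{s\le S}\|Z(s)-e_1\|_{L^4}^2$ thus satisfies

$$n\le3\theta_0(S+\kappa)(2+2n)\le12\alpha(1+n).$$

So $n\le1$ and $\|Z\|_{L^4}\le2$. The same inequality for the first coordinate gives $\|Z_1(S)-1\|_{L^4}^2\le12\alpha\sqrt\varepsilon$. With $b=\alpha^{1/4}<1/2$, Markov's inequality gives

$$\mathbb P\big(\Gamma_{11}(S)<(1-b)^2\big)\le144\alpha\varepsilon.\tag{11}$$

**Step 3: $\Gamma$ becomes nearly rank one.** Let $G_i$ be the rows of $G$. Condition on the process up to time $s_1=2\ell$, and let $d_{ij}(s)$ be the conditional expectation of

$$\|G_i\wedge G_j\|^2=\Gamma_{ii}\Gamma_{jj}-\Gamma_{ij}^2.$$

Distinct rows are driven by independent rows of $W$. For $i\ne j$, Itô's formula gives

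$$d_{ij}'=-2(h_i+h_j)d_{ij}+\theta\sum_k(d_{ik}+d_{kj}).$$

For every $i$ we have $\sum_{j\ne i}e^{-2(h_i+h_j)u}\le K(u)$. Therefore $U=\sum_{i\ne j}d_{ij}$ satisfies

$$U(s)\le e^{-2h_2(s-s_1)}U(s_1)+2\theta_0\int_{s_1}^sK(s-u)U(u)\,du.$$

Multiply by $e^{h_2(s-s_1)}$ and take the supremum over $s\in[s_1,S]$. Since $2\theta_0\int_0^\infty K(u)e^{h_2u}du\le4\alpha\le1/2$, Lemma 2(a) gives

$$U(S)\le2e^{-8h_2\ell}U(s_1)\le2\varepsilon^4(\mathrm{tr}\,\Gamma(s_1))^2.$$

Let $D=\sum_{i\ge2}(\Gamma_{11}\Gamma_{ii}-\Gamma_{1i}^2)$ at time $S$. Its conditional mean is at most $U(S)/2$. By conditional Jensen,

$$\mathbb E\sqrt D\le\varepsilon^2z(2\ell)\le2\varepsilon^2.\tag{12}$$

**Step 4: averaging over the initialization.** Work at time $S$ and condition on $G$. For $i\ge2$, write $Y_i=(\Gamma_{i1}/\Gamma_{11})Y_1+Y_i'$. Then $Y'$ is independent of $Y_1$, and $\mathbb E[\|Y'\|^2\mid G]=D/\Gamma_{11}$. Since $\Gamma_{i1}^2\le\Gamma_{11}\Gamma_{ii}$,

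$$\frac{\|Y_\perp\|^2}{\|Y\|^2}\le(1+b)\frac{\sum_{i\ge2}\Gamma_{ii}}{\Gamma_{11}}+\min\Big\{1,\frac{(1+1/b)\|Y'\|^2}{Y_1^2}\Big\}.$$

A standard Gaussian $\omega$ satisfies $\mathbb E\min\{1,c/\omega^2\}\le2\sqrt c$. So the last term has conditional mean at most $2\sqrt{(1+1/b)D}/\Gamma_{11}$. Combining (10)–(12),

$$r\le\frac{(1+b)(1+8\alpha)}{(1-b)^2}\int_0^S\theta(s)K(S-s)\,ds+144\alpha\varepsilon+12\varepsilon^5+16\sqrt{1+1/b}\;\varepsilon^2.$$

Choose $\alpha$ small in terms of $\zeta$, and then choose $\varepsilon_0$. ∎

### D.2 The schedule

Take $S$ and $\theta_0$ as in Lemma 5, and set

$$\frac1{\theta(s)}=\frac1{\theta_0}+\frac{1+\zeta}{1-\zeta}\cdot\frac{\sqrt{Q\,K(S-s)}}\varepsilon.$$

This $\theta$ is non-increasing, and Lemma 5 gives $r\le\varepsilon$. Its cost satisfies $J\le S/\theta_0+\frac{1+\zeta}{1-\zeta}Q/\varepsilon$. By Lemma 2(d),

$$\frac S{\theta_0}\le\frac{110}\alpha\kappa\ell(\varepsilon)+\frac{400}\alpha\sqrt\varepsilon\log^2\frac1\varepsilon\cdot\frac Q\varepsilon.\tag{13}$$

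The coefficient of $Q/\varepsilon$ in (13) tends to zero with $\varepsilon$. Replacing $\zeta$ by $\zeta/4$ proves the upper bound in (6).

Taking $\zeta=1/2$ proves the upper bound in (5) below a universal threshold $\varepsilon_0$. For $\varepsilon_0<\varepsilon\le1/500$, use the schedule built for $\varepsilon_0$. By Lemma 2(b), this changes the bound by only a universal factor. ∎

## E Proof of Theorem 2

**Lower bounds.** Suppose $r\le\varepsilon$. Put $\delta=125\varepsilon$ and $\bar\ell=\ell(\delta)\ge\ell(\varepsilon)/5$. By Appendix C.3 and (8),

$$S>\bar\ell,\qquad\int_0^{\bar\ell}\vartheta K\le N(\bar\ell)<\delta.$$

By Lemma 2(a), $\int_0^{\bar\ell/2}K\ge(1-\sqrt\delta)\kappa\ge\kappa/2$. Hence there is a time $s_*\ge S-\bar\ell/2\ge\bar\ell/2$ at which

$$w(s_*)\ge F\triangleq\frac\kappa{2\delta}.$$

If the LR is constant, (4) gives $w'\le p$. So $w\ge F/2$ on the interval of length $\frac12\min\{\bar\ell,F/p\}$ ending at $s_*$, and

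$$J\ge\frac F4\min\{\bar\ell,F/p\}.$$

Together with $T_{\rm wd}\ge T_{\rm all}$, this proves the lower bound on $T_{\rm wd}$.

If WD is constant too, then (4) is autonomous, so $w$ is monotone. If $w$ is non-increasing, then $w\ge F$ on $[0,s_*]$. If $w$ is increasing, then (4) shows that it is concave. In both cases $J\ge s_*F/2\ge\bar\ell F/4$, which proves the lower bound on $T_{\rm const}$.

**Upper bounds.** Use Lemma 5 with $\zeta=1/2$. As in Appendix D.2, we may assume $\varepsilon\le\varepsilon_0$. It suffices to arrange (9) and $\int_0^S\vartheta K\le\varepsilon/3$. By (13), $S/\theta_0\lesssim\kappa\ell+Q/\varepsilon$.

The constant choice $w=1/\theta_0+3\kappa/\varepsilon$ meets both requirements, and is an equilibrium of (4) for a suitable $\lambda$. Its cost is $\lesssim\kappa\ell/\varepsilon$, because $Q\lesssim\kappa\ell$ by Lemma 2(c).

For a varying WD, put $F_1=6\kappa/\varepsilon$ and $d=F_1/(p-1)$. Define

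$$\varphi(v)=\begin{cases}F_1,&v<0,\\\min\{F_1,\ 6\sqrt{QK(v)}/\varepsilon\},&v\ge0,\end{cases}\qquad w(S-v)=\frac1{\theta_0}+\frac1d\int_{v-d}^v\varphi.$$

Then $|w'|\le F_1/d=p-1$, so Lemma 1 realizes $w$ with a constant LR. Since $\varphi$ is non-increasing, $w(S-v)\ge\varphi(v)$. Hence $\int_0^S\vartheta K\le\varepsilon/6+\varepsilon/6$. The cost is at most

$$\frac S{\theta_0}+\frac{6Q}\varepsilon+\frac{F_1^2}{p-1}.$$

The better of these two schedules gives the upper bound on $T_{\rm wd}$. ∎

## F Proofs for Section 3.2

### F.1 Proof of Corollary 1

The equivalence follows directly from (6). By (5),

$$T_{\rm all}/T_{\rm NQM}\asymp1+\varepsilon\kappa\ell(\varepsilon)/Q.$$

Since $K\le p$, we have $\kappa\le\sqrt{pQ}$. Since $K\ge1$ on $[0,\ell(1)]$, we have $\ell(1)\le\sqrt Q$. Lemma 2(a) then gives

$$\ell(\varepsilon)\le\ell(1)+\frac{\log(1/\varepsilon)}{2h_2}\le\sqrt Q\log\frac1\varepsilon.$$

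So $\kappa\ell(\varepsilon)/Q\le\sqrt p\log(1/\varepsilon)$ for every $A$.

For $A_\star$ we have $\sqrt{K(s)}\le e^{-s/\sqrt p}+\sqrt p\,e^{-s}$, so $Q\le4p$. Also $\kappa\ge p/4$ and $\ell(\varepsilon)\ge\frac12\sqrt p\log(1/\varepsilon)$. Hence $\kappa\ell(\varepsilon)/Q\ge\sqrt p\log(1/\varepsilon)/32$. ∎

### F.2 Proof of Theorem 3

The lower bound follows from Theorem 1 and the estimates on $\kappa$ and $\ell$ just given.

The algorithm below does not use coordinates, so we may analyze it in the eigenbasis. Let $h=p^{-1/2}$, $E=[e_1,e_2]$ and $\Lambda=\mathrm{diag}(1,1-h)$. Then $\bar A=I-A_\star=E\Lambda E^T$. Fix $\rho\le1/4$, to be chosen in terms of $\varepsilon$, and let $p$ be large in terms of $\rho$.

**Step 1: approximate multiplication by $\bar A$.** For a unit vector $x$,

$$\bar Ax=-P_xA_\star x+(x^T\bar Ax)x.$$

One query at $x$ estimates the first term. For the second, draw a uniform unit vector $y\perp x$ and let $x_\pm=(x\pm y)/\sqrt2$. A query at $x_+$ estimates

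$$-2x_-^TP_{x_+}A_\star x_+=x^T\bar Ax-y^T\bar Ay,$$

and $\mathbb E(y^T\bar Ay)^2\le12/(p-1)^2$.

Give each query the duration $8\sigma^2p/\rho^2$, and extend to non-unit $x$ by scaling. We obtain an estimate $\bar Ax+\omega$ such that, for every fixed vector $a$,

$$\mathbb E\langle\omega,a\rangle^2\le\rho^2\|x\|^2\|a\|^2/p.\tag{14}$$

In particular, $\mathbb E\|\omega\|^2\le\rho^2\|x\|^2$.

**Step 2: finding the bottom plane.** Iterate $x_{k+1}=\bar Ax_k+\omega_k$ from $x_0\sim\mathcal N(0,I)$ for $k_*=\lceil\log_2p\rceil$ steps. Let $n_k=\|x_k\|_{L^2}$. Since $\bar A$ is a contraction of rank two, (14) gives, for $k\ge1$,

$$\|x_k-\bar A^kx_0\|_{L^2}\le\rho\sqrt{2/p}\sum_{j<k}n_j+\rho n_{k-1}.$$

Also $\|\bar A^kx_0\|_{L^2}\le\sqrt2$. By induction, $n_k\le2^{-k}\sqrt p+4$ for $k\le k_*$, since the sum is then at most $3\sqrt p$. At $k=k_*$ the right side is at most $10\rho$. Moreover $\|\bar A^{k_*}x_0-EE^Tx_0\|_{L^2}\le k_*h\le\rho$.

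Two independent runs therefore give a $p\times2$ matrix $V$ within $O(\rho)$ of $E\Xi$ in $L^2$, where $\Xi$ is a standard Gaussian $2\times2$ matrix.

**Step 3: separating the two eigenvectors.** Apply Step 1 twice, independently, to the columns of $V$. This gives estimates $V_1$ and $V_2$ of $\bar AV$. Let $\Psi=E^TV$.

Use Markov's inequality, (14), and the almost sure invertibility of $\Xi$. For small $\rho$, the following hold outside an event of probability $\varepsilon/2$, with constants depending only on $\varepsilon$:

$$\|V\|+\|\Psi^{-1}\|=O(1),\qquad V_1=E\Lambda\Psi+O(\rho),$$

$$V^TV_1=\Psi^T\Lambda\Psi+O(\rho h),\qquad V_2^TV_1=\Psi^T\Lambda^2\Psi+O(\rho h).$$

For the last estimate, write the error as $(\bar AV)^T(V_1-\bar AV)+(V_2-\bar AV)^TV_1$. Apply (14) to the first term given $V$, and to the second given $V$ and $V_1$.

The computable matrix $\Omega=(V^TV_1)^{-1}V_2^TV_1$ thus satisfies

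$$(\Psi\Omega\Psi^{-1}-I)/h=\mathrm{diag}(0,-1)+O(\rho).$$

For small $\rho$, it has two distinct real eigenvalues. If $c$ is a unit eigenvector for the larger one, then $\Psi c$ is proportional to $(1,O(\rho))^T$. The algorithm outputs $V_1c$, whose angle to the line of $e_1$ is $O(\rho)$. If $c$ is undefined, it outputs a random direction.

The expected squared sine is at most $\varepsilon/2+O(\rho^2)\le\varepsilon$ for small $\rho$. The algorithm makes $4k_*+8$ queries, so their total duration is at most $C_\varepsilon\sigma^2p\log p$. ∎
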